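# Logarithmically Many Feature Mixtures Predict All Additive Losses in Extreme Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction for multivariate extremes usually rests on a structural assumption: few extreme directions, few factors, or a small linear subspace. We show that no such assumption is needed to predict aggregate losses. We construct a random set of $O(\varepsilon^{-2}\log p)$ nonnegative mixtures of $p$ nonnegative features, without knowing their distribution. For any angular measure, one draw of these mixtures serves to predict every linear loss with weights in $[-1,1]$. The error is a root mean square under the angular measure, relative to the total size of the event, and its supremum over all losses has expectation at most $\varepsilon$. With $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ more mixtures, the same holds for all sums of 1-Lipschitz functions of single features. For small $\varepsilon\ge p^{-1/4}$ the order $\varepsilon^{-2}\log p$ is optimal, even for signed mixtures fitted to the distribution. Linear reconstruction, as in principal component analysis, can require order $p$ dimensions. Under standard Pareto margins we also determine the worst-case error of the best $m$ mixtures for portfolios with weights at most $1/s$, when $8\le s\le p/2$ and $2\le m\le p/72$.

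## 1. Introduction

An insurer facing a storm, or a bank facing a crash, observes a large random vector $X\in\mathbb R_+^p$ and has to evaluate many aggregates of it. Examples are the loss of a portfolio, the damage in a region, and the total claims after deductibles. When $p$ is large, one would like to replace each extreme observation by a few numbers from which all such aggregates can be read.

Multivariate Extreme Value Theory offers several reductions. Some search for the groups of features that are large together (Goix et al., 2017; Janßen and Wan, 2020; Meyer and Wintenberger, 2024; Butsch and Fasen-Hartmann, 2026). Others search for a linear subspace or for latent factors (Cooley and Thibaud, 2019; Drees and Sabourin, 2021; Boulin and Bücher, 2026). Their guarantees either assume a simple structure or compare the method with the best structure of the chosen kind. That best structure may itself be a poor approximation.

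Jalalzai and Leluc (2021) reduce $X$ to $X\mathbf W$, where each of the $m$ columns of $\mathbf W$ is a probability vector describing a cluster of features. Their algorithm MEXICO keeps these columns in the $\mathbb M$-set, a simplex whose vertices have been cut off. They propose to select the smallest $m$ that retains the mass of the extremes. This leaves a basic question open: *how many mixtures are needed when nothing is known about the dependence structure?*

For aggregate losses, the answer has the same form as the lemma of Johnson and Lindenstrauss (1984). A logarithmic number of random mixtures is enough, and it cannot be improved.

The closest results lie outside Extreme Value Theory. Compressed sensing recovers a point of the simplex from $O(\varepsilon^{-2}\log p)$ linear measurements with Euclidean error $\varepsilon$ (Garnaev and Gluskin, 1984; Candès et al., 2006). This allows an error of $\varepsilon\sqrt p$ on a sum of features, so it says nothing about widespread events. Priority sampling (Duffield et al., 2007) and the related linear sketches (Andoni et al., 2011; Jowhari et al., 2011) estimate a sum chosen independently of their randomness. A reduced representation must also serve clusters and portfolios chosen after $\mathbf W$ is known, and a union bound over the $2^p$ clusters would cost a factor $p$. The main point of this paper is that uniformity over losses has no such cost when errors are averaged over events.

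**Contributions.**

*(i)* We construct a random mixture matrix with $O(\varepsilon^{-2}\log p)$ columns. For any angular measure fixed before the draw, its expected worst error over all bounded linear losses is at most $\varepsilon$. With $O(\varepsilon^{-2}(\log p+\log^4(1/\varepsilon)))$ columns, this extends to all additive 1-Lipschitz losses (Theorem 1). For the mean absolute error, the predictors can be learned by linear programming from $O(p/\varepsilon^2)$ extremes (Theorem 2).

*(ii)* Under standard Pareto margins, the worst-case relative error of the best $m$ mixtures on the $\mathbb M$-set with cap $1/s$ has order $\min\{1,\sqrt{p\log(p/m)/(sm)}\}$, for $8\le s\le p/2$ and $2\le m\le p/72$ (Theorem 3). The lower bound covers all real matrices and all measurable predictors. It shows that the first bound in *(i)* is optimal for small $\varepsilon\ge p^{-1/4}$.

*(iii)* Linear reconstruction and disjoint equally weighted clusters can both need order $p$ dimensions (Proposition 1). In contrast, our mixtures approximately preserve the mass captured by every partition of the features (Proposition 2).

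**Notations.** Let $[p]=\{1,\dots,p\}$, with $p\ge2$. Vector norms are written $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$. Let $\Delta_p$ be the probability simplex, $e_j$ its vertices, and $\Omega_p=\{\theta\in\mathbb R_+^p:|\theta|_1\le1\}$. A *mixture matrix* is a $p\times m$ matrix with columns in $\Delta_p$. The norm of $L_q(\Phi)$ is $\|\cdot\|_q$. Constants $c,C>0$ are absolute, and $C_q$ depends only on $q$. Their values may change between occurrences.

**Outline.** Section 2 states the problem and Section 3 describes the construction. Section 4 contains the main results, Section 5 gives two applications, and Section 6 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Background on regular variation

**Definition 1** (Multivariate regular variation). A random vector $X\in\mathbb R_+^p$ is regularly varying with index $\alpha>0$ and angular measure $\Phi$, a probability on $\Delta_p$, if for all $u>0$,
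$$
\frac{\mathbb P(|X|_1>ut,\ X/|X|_1\in\cdot)}{\mathbb P(|X|_1>t)}\longrightarrow u^{-\alpha}\Phi(\cdot)\quad\text{weakly as }t\to\infty .
$$

Let $\Theta\sim\Phi$. If $H\ge0$ is continuous and positively homogeneous of degree one, then
$$
\lim_{t\to\infty}\frac{\mathbb P(H(X)>t)}{\mathbb P(|X|_1>t)}=\mathbb E\,H(\Theta)^\alpha . \tag{1}
$$
See Resnick (2007) for background.

With standard Pareto margins, $\alpha=1$, and the possible angular measures form the set
$$
\mathcal P_p=\{\Phi\text{ on }\Delta_p:\ \mathbb E\Theta_j=1/p\text{ for all }j\}.
$$
The extremal coefficient of such a measure is $\vartheta=p\,\mathbb E|\Theta|_\infty\in[1,p]$.

### 2.2 Framework & Problem Statement

We consider linear losses and additive losses:
$$
\mathcal L=\{\theta\mapsto\langle w,\theta\rangle:\ |w|_\infty\le1\},
$$
$$
\mathcal G=\Big\{\theta\mapsto\sum_{j}\phi_j(\theta_j):\ \phi_j\text{ is 1-Lipschitz},\ \phi_j(0)=0\Big\}.
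$$
The class $\mathcal L$ contains the mass $\theta(K)=\sum_{j\in K}\theta_j$ of every cluster $K$. The larger class $\mathcal G$ also allows each feature its own deductible and limit.

**Definition 2** (Reduction error). For a fixed real matrix $\mathbf W$, a class $\mathcal C$ and $q\ge1$, let
$$
\operatorname{err}_q(\mathbf W,\mathcal C)=\sup_{f\in\mathcal C}\big\|f(\Theta)-\mathbb E[f(\Theta)\mid\Theta\mathbf W]\big\|_q .
$$

We seek the smallest $m$ for which this error can be made small whatever $\Phi$ is.

**Remark 1** (On averaging over events). No guarantee can hold for all events and all losses together. If $m\le p-2$, there is a vector $v\ne0$ with $v\mathbf W=0$ and $\sum_jv_j=0$. Its normalized positive and negative parts are points of $\Delta_p$ with disjoint supports and the same image.

Under standard margins we also measure the error relative to the portfolio itself. The $\mathbb M$-set of Jalalzai and Leluc (2021) can be written as
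$$
\mathcal M_s=\{w\in\Delta_p:\ |w|_\infty\le1/s\},\qquad 1\le s\le p .
$$
For $\Phi\in\mathcal P_p$ and $w\in\Delta_p$, define the *tracking error*
$$
\rho(w,\mathbf W)=\inf_{g\text{ measurable}}\ p\,\mathbb E\big|\langle w,\Theta\rangle-g(\Theta\mathbf W)\big|\ \le 1 .
$$
Since $\mathbb E\langle w,\Theta\rangle=1/p$, Eq. (1) shows that $\rho$ compares the tail of the prediction error with the tail of $\langle w,X\rangle$.

## 3. Random Mixtures in Extreme Regions

Each column of our matrix is a random cluster with heavy-tailed weights. The columns are arranged in levels.

Level 0 is essentially the precision sampling sketch of Andoni et al. (2011). Copies of each feature are divided by uniform variables and stored in the hash tables of Charikar et al. (2002). Each later level measures a smaller random subset more accurately and corrects the previous level. This follows the idea of multilevel Monte Carlo (Giles, 2008). With a single level, our analysis would require order $\varepsilon^{-3}$ buckets.

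### 3.1 The Mixture Matrix

Fix $q\ge2$, an integer $r\ge2$ and a class $\mathcal C\in\{\mathcal L,\mathcal G\}$. The final error will be of order $r^{-1/2}$. Set $\pi_l=16^{-l}$ and $\delta_0=1/4$, and choose the other parameters as follows.

| Class | Function $\psi(z)$ | Last level $L$ | Precision $\delta_l$, $l\ge1$ |
|---|---|---|---|
| $\mathcal L$ | $\min\{(z-1)_+,1\}/\log2$ | $\lceil\log_8\sqrt r\rceil$ | $8^{-l}/4$ |
| $\mathcal G$ | $\mathbb 1\{z>1\}$ | $\lceil\log_{16}\sqrt r\rceil$ | $16^{-l}/(4L^2)$ |

Let $B_l=\lceil200\,r\pi_l/\delta_l\rceil$. Let $R_l$ be the smallest odd integer that is at least $(4q+2)\log_2r+\mathbb 1\{l=0\}\log_2p$.

**Algorithm 1** (Drawing $\mathbf W$).

1. For each *item* $a=(j,i)\in S_0=[p]\times[r]$, draw $U_a$ uniformly on $(0,1)$. Write $z_a=\theta_j/U_a$, a linear function of $\theta$.
2. For $l=1,\dots,L$, form $S_l$ by keeping each item of $S_{l-1}$ with probability $1/16$.
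3. For $l=0,\dots,L$, draw $R_l$ *tables*. A table gives each item of $S_l$ a uniform bucket in $[B_l]$ and a uniform sign.
4. For each table, bucket and sign, add the $z_a$ of the corresponding items. Rescale the coefficients of this linear form to sum to one, and make them a column of $\mathbf W$. Use the uniform vector if the sum is empty.
5. Add the uniform vector as the first column.

All random choices are independent. The number of columns is $m=1+2\sum_lB_lR_l$.

### 3.2 The Predictors

Given the draw, the following quantities are functions of $\theta\mathbf W$.

A table estimates $z_a$ by the signed total of the bucket of $a$, multiplied by the sign of $a$. Let $\hat z_a^l$ be the median of these estimates over the tables of level $l$. Let $T=\{a:\hat z^0_a>1/2\}$ if this set has at most $24r$ elements, and $T=\emptyset$ otherwise.

Define vectors indexed by $S_0$. Set $\hat Y_a^l=\psi(\hat z_a^l)/r$ for $a\in T\cap S_l$, and $\hat Y^l_a=0$ elsewhere. Then set
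$$
F^0=\hat Y^0,\qquad F^l=(\hat Y^l-\mathbb 1_{S_l}\hat Y^{l-1})/\pi_l\quad(l\ge1),
$$
where multiplication by $\mathbb 1_{S_l}$ is coordinatewise. The class of predictors is
$$
\mathcal H=\Big\{\theta\mapsto\sum_{l=0}^L\langle v^l,F^l(\theta)\rangle:\ |v^l|_\infty\le1\text{ for all }l\Big\}.
$$
For a loss $f$ and training angles $\Theta_1,\dots,\Theta_k$, empirical risk minimization selects
$$
\hat f\in\operatorname*{arg\,min}_{g\in\mathcal H}\ \frac1k\sum_{i=1}^k|f(\Theta_i)-g(\Theta_i)| . \tag{2}
$$
This is a linear program with at most $pr(L+1)+k$ variables.

## 4. Theoretical Study

We first give the guarantees for random mixtures. We then show that they cannot be improved.

**Theorem 1** (Universal reduction). *Let $q\ge2$, $\varepsilon\in(0,1/2)$ and $\mathcal C\in\{\mathcal L,\mathcal G\}$. There is a random mixture matrix $\mathbf W$ with uniform first column, whose law depends only on $(p,q,\varepsilon,\mathcal C)$, such that every probability measure $\Phi$ on $\Omega_p$ satisfies*
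$$
\mathbb E_{\mathbf W}\,\operatorname{err}_q(\mathbf W,\mathcal C)\le\varepsilon .
$$
*Its number of columns satisfies*
$$
m\le C_q\,\varepsilon^{-2}\log p\quad\text{for }\mathcal L,\qquad
m\le C_q\,\varepsilon^{-2}\big(\log p+\log^4(1/\varepsilon)\big)\quad\text{for }\mathcal G .
$$

The supremum over losses is inside the expectation, so the loss may be chosen after seeing $\mathbf W$. The proof does not analyze the natural sampling estimator of each loss. It shows by convex duality that some element of $\mathcal H$ is close to that loss. The dual problem is handled by symmetrization and contraction, as in the approximation of zonoids by Talagrand (1990).

**Theorem 2** (Non-asymptotic learning bound). *Draw $\mathbf W$ by Algorithm 1 with parameters $(q,r,\mathcal C)$. Let $\Theta_1,\dots,\Theta_k$ be i.i.d. from any $\Phi$ on $\Omega_p$, independent of the draw. The predictors (2) satisfy*
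$$
\mathbb E\,\sup_{f\in\mathcal C}\|f-\hat f\|_1\le C_q\Big(\frac1{\sqrt r}+\sqrt{\frac pk}\Big).
$$

**Remark 2** (Finite thresholds and unknown margins). Both theorems apply to the law of $X/|X|_1$ given $|X|_1>t$, for any fixed $t$. They then control the error at that threshold. To treat deductibles on the original scale, one can use the law of $X/(2t)$ given $t<|X|_1\le2t$. No standardization is required. A rank standardization fitted on a separate sample only changes $\Phi$, so it is covered too.

The next result concerns mixtures fitted to $\Phi$.

**Theorem 3** (Optimal rate on the $\mathbb M$-set).

*(i) For every $\Phi\in\mathcal P_p$ and $2\le m\le p$, there is a mixture matrix with $m$ columns such that, for all $w\in\Delta_p$,*
$$
\rho(w,\mathbf W)\le|w|_2\sqrt{\frac{8p}{m}\log\min\Big\{\vartheta,\frac{3p}m\Big\}} .
$$

*(ii) Let $8\le s\le p/2$ and $1\le m\le p/72$. There is $\Phi\in\mathcal P_p$ such that every real $p\times m$ matrix satisfies*
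$$
\sup_{w\in\mathcal M_s}\rho(w,\mathbf W)\ge c\,\min\Big\{1,\sqrt{\frac{p\log(p/m)}{sm}}\Big\}.
$$

Since $|w|_2^2\le1/s$ on $\mathcal M_s$ and $\rho\le1$, the two bounds match up to absolute constants whenever both apply.

Part (i) adds mixtures greedily and tracks an entropy. This type of argument appears in Zhu et al. (1997) and Raghavendra and Tan (2012). Part (ii) uses a self-similar angular measure. Its geometrically decreasing layers are inspired by Do Ba et al. (2010), and its information bound by the projection entropy of Feng and Hu (2009). Related lower bounds for recovery in norm are due to Kunsch et al. (2024) and Kunsch and Wnuk (2026).

**Corollary 1** (Random mixtures are optimal). *There are $c,\varepsilon_0>0$ with the following property. If $p^{-1/4}\le\varepsilon\le\varepsilon_0$, some $\Phi\in\mathcal P_p$ has $\operatorname{err}_1(\mathbf W,\mathcal L)>\varepsilon$ for every real matrix with at most $c\,\varepsilon^{-2}\log p$ columns.*

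In this range, Theorem 1 is therefore optimal for $\mathcal L$ up to the constant $C_q$. It is also optimal for $\mathcal G$ when $\log^4(1/\varepsilon)\le\log p$.

**Remark 3** (Selection of $m$). By Theorem 3(i), any $m\in[2,p]$ with $m\ge8(p/s)\varepsilon^{-2}\log\vartheta$ allows a tracking error of at most $\varepsilon$ on $\mathcal M_s$. This number does not grow with $p$ if $p/s$ and $\vartheta$ stay bounded. On the other hand, for $s=8$ part (ii) gives a constant worst-case error for all $m\le p/72$. A universal reduction is thus possible only for portfolios far from the vertices of the simplex.

**Proposition 1** (Linear methods and disjoint clusters). *Let $\Theta$ be uniform on $\{e_1,\dots,e_p\}$, and let $m+1\le p/40$. For every real $p\times m$ matrix $\mathbf W$ there is $w\in\{-1,1\}^p$ such that*
$$
\mathbb E|\langle w,\Theta\rangle-g(\Theta\mathbf W)|\ge1/4
$$
*for all affine $g$. If the columns of $\mathbf W$ are uniform on disjoint clusters, the same holds for all measurable $g$.*

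For a fixed accuracy below $1/4$, principal components may thus need order $p$ dimensions where Theorem 1 needs order $\log p$.

## 5. Applications

### 5.1 Feature Clustering

A partition $K_1,\dots,K_N$ of the features describes the extremes well if one cluster carries most of the mass of each event. This means that $\mathbb E\max_b\Theta(K_b)$ is close to one. Let $\hat\Theta=\mathbb E[\Theta\mid\Theta\mathbf W]$.

**Proposition 2** (All partitions at once). *If $\operatorname{err}_2(\mathbf W,\mathcal L)\le\varepsilon$, then every partition, with any number of clusters, satisfies*
$$
\mathbb E\max_b|\Theta(K_b)-\hat\Theta(K_b)|\le\varepsilon .
$$

Within any family of partitions, the best one for $\hat\Theta$ is therefore within $2\varepsilon$ of the best one for $\Theta$. Likewise, assigning a new extreme to a cluster from its mixtures alone loses at most $2\varepsilon$ of its mass on average.

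### 5.2 Tails of Portfolios

**Proposition 3** (Tail reconstruction). *Let $X\in\mathbb R_+^p$ be regularly varying with index $\alpha$, and let $q=\max\{2,\alpha\}$. Suppose that the mixture matrix $\mathbf W$ has a uniform first column and $\operatorname{err}_q(\mathbf W,\mathcal L)<\varepsilon$. Then there is a continuous, positively homogeneous map $\Psi:\mathbb R_+^m\to\mathbb R_+^p$ such that, for all $w\in[-1,1]^p$,*
$$
\lim_{t\to\infty}\frac{\mathbb P\big(|\langle w,X-\Psi(X\mathbf W)\rangle|>t\big)}{\mathbb P(|X|_1>t)}\le\varepsilon^\alpha .
$$

By Theorem 1, such a matrix exists with $O(\varepsilon^{-2}\log p)$ columns, where the constant depends only on $\alpha$.

## 6. Conclusion

For predicting additive losses at a fixed accuracy, every nonnegative multivariate extreme can be reduced to order $\log p$ feature mixtures. This order is optimal, and it is reached by random overlapping clusters with heavy-tailed weights.

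The guarantee concerns aggregates. It does not identify the exact support of the angular measure, and our constants are too large for immediate practical use. We do not know whether the term $\log^4(1/\varepsilon)$ can be removed. We also do not know whether mixtures drawn without knowledge of $\Phi$ attain the rate of Theorem 3 for every $s$.

## Appendix A. Proofs of the Results

Throughout, $\sigma$ is a vector of independent uniform signs. We use three standard facts. For the first two, see Ledoux and Talagrand (1991).

- **Contraction.** For a bounded set $A\subset\mathbb R^n$, $\mathbb E\sup_{x\in A}\sum_i\sigma_i|x_i|\le\mathbb E\sup_{x\in A}\sum_i\sigma_ix_i$. With absolute values around both sums, this holds up to a factor 2.
- **Khintchine.** $\mathbb E|\langle\sigma,x\rangle|\ge|x|_2/\sqrt2$, and $(\mathbb E|\langle\sigma,x\rangle|^q)^{1/q}\le\sqrt q\,|x|_2$ for $q\ge2$.
- **Chernoff.** Let $N$ be a sum of independent $[0,1]$-valued variables with $\mathbb EN\le\lambda$. Then $\mathbb P(N\ge u)\le2^{-u}$ for $u\ge6\lambda$. Hence $(\mathbb EN^b)^{1/b}\le C_b(1+\lambda)$ for $b\ge1$.

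### A.1 Two Lemmas

For a finite family $V=(V_a)$ in $L_q(\Phi)$, let
$$
Z(V)=\Big\{\sum_av_aV_a:\ |v|_\infty\le1\Big\}.
$$
Note that $Z(V+V')\subset Z(V)+Z(V')$. For subsets of $L_q(\Phi)$, let
$$
\operatorname{gap}(\mathcal A,\mathcal B)=\sup_{f\in\mathcal A}\inf_{g\in\mathcal B}\|f-g\|_q .
$$
Write $(h,f)=\int hf\,d\Phi$, and let $q'$ be the conjugate exponent of $q$.

**Lemma 1** (Uniform transfer). *Let $q\ge2$, and let $V=(V_a)$ be a finite family of independent bounded random elements of $L_q(\Phi)$. Suppose that a fixed set $\mathcal A\subset L_q(\Phi)$ satisfies*
$$
\sup_{f\in\mathcal A}(h,f)\le\sum_a\mathbb E|(h,V_a)|\quad\text{for all }h\in L_{q'}(\Phi). \tag{3}
$$
*Then*
$$
\mathbb E\operatorname{gap}(\mathcal A,Z(V))\le2\sqrt q\,\Big(\mathbb E\int|V|_2^q\,d\Phi\Big)^{1/q}.
$$

*Proof.* The set $Z(V)$ is compact and convex, with support function $h\mapsto\sum_a|(h,V_a)|$. By the Hahn–Banach theorem,
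$$
\inf_{g\in Z(V)}\|f-g\|_q=\sup_{\|h\|_{q'}\le1}\Big\{(h,f)-\sum_a|(h,V_a)|\Big\}.
$$
Taking the supremum over $f\in\mathcal A$ and using (3),
$$
\operatorname{gap}(\mathcal A,Z(V))\le\sup_{\|h\|_{q'}\le1}\sum_a\big\{\mathbb E|(h,V_a)|-|(h,V_a)|\big\}.
$$
Symmetrization and then contraction bound the expectation of the right side by
$$
2\,\mathbb E\sup_h\sum_a\sigma_a|(h,V_a)|\le2\,\mathbb E\sup_h\sum_a\sigma_a(h,V_a)=2\,\mathbb E\Big\|\sum_a\sigma_aV_a\Big\|_q .
$$
Apply Jensen's inequality, and then Khintchine's inequality for each fixed $\theta$. ∎

We now return to Algorithm 1. Define the exact sample $Y$ and the residuals $D^l$ by
$$
Y_a=\psi(z_a)/r,\qquad D^l=(\mathbb 1_{S_l}Y-\hat Y^l)/\pi_l .
$$
Let $\eta_0=r^{-1/2}$. For $l\ge1$, let
$$
\eta_l=2^{-l}r^{-1/2}\ \text{ for }\mathcal L,\qquad \eta_l=\frac1{L\sqrt r}+\frac1{r\pi_l}\ \text{ for }\mathcal G .
$$
For $\mathcal L$ we have $2^L\le2r^{1/6}$ and $r\pi_l/\delta_l=4r2^{-l}$. For $\mathcal G$ we have $16^L\le16\sqrt r$, and $r\pi_l/\delta_l=4rL^2$ when $l\ge1$. In both cases it follows that
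$$
r\pi_l\ge\tfrac1{16},\qquad B_l\ge r^{5/6},\qquad\delta_L\le r^{-1/2},\qquad\eta_l\ge\tfrac1{2r},\qquad\sum_{l=0}^L\eta_l\le Cr^{-1/2}. \tag{4}
$$
Also, $0\le\psi\le2$, and $\psi$ vanishes on $(-\infty,1]$.

**Lemma 2** (Size of the residuals). *For every fixed $\theta\in\Omega_p$ and $0\le l\le L$, with expectations taken over Algorithm 1,*
$$
(\mathbb E|Y|_2^q)^{1/q}\le\frac{C_q}{\sqrt r},\qquad(\mathbb E|D^l|_2^q)^{1/q}\le C_q\eta_l,\qquad(\mathbb E|D^L|_1^q)^{1/q}\le\frac{C_q}{\sqrt r}.
$$

*Proof.*

**Step 1 - Counting large items.** Let
$$
N_l=\#\{a\in S_l:z_a>1/4\},\qquad M_l=\sum_{a\in S_l}\min\{1,z_a^2/\delta_l^2\}.
$$
Both are sums over $a\in S_0$ of independent $[0,1]$-valued variables. Since $|\theta|_1\le1$ and $\int_0^\infty\min\{1,x^2/u^2\}\,du=2x$,
$$
\mathbb EN_l\le4r\pi_l,\qquad\mathbb EM_l\le2r\pi_l/\delta_l\le B_l/100 .
$$
Hence $\mathbb P(N_0>24r)\le2^{-24r}$ and $\mathbb P(M_l>B_l/16)\le2^{-B_l/16}$. The first claim of the lemma follows from $|Y|_2\le2\sqrt{N_0}/r$.

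**Step 2 - Accuracy of the tables.** Condition on all $U_a$ and all $S_l$. Fix $a\in S_l$ and one table of level $l$.

The probability that another item $b$ with $z_b>\delta_l$ shares the bucket of $a$ is at most $\#\{b\in S_l:z_b>\delta_l\}/B_l$. The other items contribute a centered error with variance at most $\sum_{b\in S_l}z_b^2\mathbb 1\{z_b\le\delta_l\}/B_l$. By Chebyshev's inequality, the table errs by more than $\delta_l$ with probability at most $M_l/B_l$.

If $M_l\le B_l/16$, the median therefore errs by more than $\delta_l$ with probability at most $2^{R_l}16^{-R_l/2}=2^{-R_l}$.

Let $\mathcal E$ be the event on which the following hold:

- $N_0\le24r$;
- $|\hat z_a^0-z_a|\le1/4$ for all $a\in S_0$;
- $|\hat z_a^l-z_a|\le\delta_l$ for all $l\ge1$ and all $a\in S_l$ with $z_a>1/4$.

By a union bound, (4) and $L\le r$,
$$
\mathbb P(\mathcal E^c)\le2^{-24r}+\sum_l2^{-B_l/16}+pr\,2^{-R_0}+24rL\,2^{-R_1}\le C_qr^{-4q}.
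$$

**Step 3 - Residuals on $\mathcal E$.** On this event,
$$
\{a:z_a>3/4\}\subset T\subset\{a:z_a>1/4\}.
$$
So $D^l_a=0$ outside $T\cap S_l$, and $|\hat z_a^l-z_a|\le\delta_l$ on $T\cap S_l$.

For $\mathcal L$, the function $\psi$ is 2-Lipschitz. Thus $D^l$ has at most $N_l$ nonzero entries, each of size at most $2\delta_l/(r\pi_l)$. The moment bound for $N_l$ and (4) give
$$
(\mathbb E|D^l|_2^q\mathbb 1_{\mathcal E})^{1/q}\le\frac{C_q\delta_l}{\sqrt{r\pi_l}}\le C_q\eta_l,\qquad(\mathbb E|D^L|_1^q\mathbb 1_{\mathcal E})^{1/q}\le C_q\delta_L\le\frac{C_q}{\sqrt r}.
$$

For $\mathcal G$, an entry of $D^l$ can be nonzero only if $a\in S_l$ and $|z_a-1|\le\delta_l$. Its size is then at most $1/(r\pi_l)$. The number of such items is a sum of independent indicators, with mean at most
$$
r\pi_l\Big(\frac1{1-\delta_l}-\frac1{1+\delta_l}\Big)\le3r\pi_l\delta_l .
$$
Consequently,
$$
(\mathbb E|D^l|_2^q\mathbb 1_{\mathcal E})^{1/q}\le C_q\Big(\frac1{r\pi_l}+\sqrt{\frac{\delta_l}{r\pi_l}}\Big)\le C_q\eta_l,
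$$
$$
(\mathbb E|D^L|_1^q\mathbb 1_{\mathcal E})^{1/q}\le C_q\Big(\frac1{r\pi_L}+\delta_L\Big)\le\frac{C_q}{\sqrt r}.
$$

**Step 4 - Residuals outside $\mathcal E$.** The set $T$ always has at most $24r$ elements, so
$$
|D^l|_2\le|D^l|_1\le\frac{2(N_0+24r)}{r\pi_l}\le32(N_0+24r).
$$
By the Cauchy–Schwarz inequality,
$$
(\mathbb E|D^l|_1^q\mathbb 1_{\mathcal E^c})^{1/q}\le C_q\,r\,\mathbb P(\mathcal E^c)^{1/(2q)}\le C_q/r .
$$
By (4), this is absorbed in the bounds of Step 3. ∎

### A.2 Proof of Theorem 1

We show that Algorithm 1 satisfies
$$
\mathbb E\operatorname{gap}(\mathcal C,\mathcal H)\le C_q/\sqrt r . \tag{5}
$$
The entries of $Y$, $D^l$ and $F^l$ are now viewed as random elements of $L_q(\Phi)$. The bounds of Lemma 2 are uniform in $\theta$, so they can be integrated against $\Phi$.

**Step 1 - From losses to the exact sample.** Every $f\in\mathcal C$ can be written as
$$
f(\theta)=\sum_j\int_0^1w_j(u)\,\psi(\theta_j/u)\,du\quad\text{with }|w_j(u)|\le1. \tag{6}
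$$
For $\mathcal G$, take $w_j=\phi_j'$. For $\mathcal L$, take $w_j$ constant and note that, for $x\in[0,1]$,
$$
\int_0^1\psi(x/u)\,du=x\int_1^\infty\psi(z)z^{-2}\,dz=x .
$$
By (6), for every $h\in L_{q'}(\Phi)$,
$$
(h,f)\le\sum_j\int_0^1\Big|\int h(\theta)\psi(\theta_j/u)\,d\Phi(\theta)\Big|\,du=\sum_a\mathbb E|(h,Y_a)| .
$$
The $Y_a$ are independent, so Lemmas 1 and 2 give $\mathbb E\operatorname{gap}(\mathcal C,Z(Y))\le C_q/\sqrt r$.

**Step 2 - From one level to the next.** For $l\ge1$, let $V^l=16\,\mathbb 1_{S_l}D^{l-1}$. The definitions give
$$
Y=F^0+D^0,\qquad V^l=F^l+D^l . \tag{7}
$$
Condition on the $U_a$, on $S_1,\dots,S_{l-1}$, and on the tables of levels $0,\dots,l-1$. This fixes $D^{l-1}$ as a function of $\theta$, and its entries vanish outside $S_{l-1}$.

The $V_a^l$ are then independent, and $|(h,V_a^l)|$ has conditional mean $|(h,D_a^{l-1})|$. Thus (3) holds conditionally with $\mathcal A=Z(D^{l-1})$. Since $|V^l|_2\le16|D^{l-1}|_2$, Lemma 1, Jensen's inequality and Lemma 2 yield
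$$
\mathbb E\operatorname{gap}\big(Z(D^{l-1}),Z(V^l)\big)\le C_q\eta_{l-1}.
$$

**Step 3 - Summing the levels.** Approximate $f$ by an element of $Z(Y)$. By (7), this element splits into a part in $Z(F^0)$ and a part in $Z(D^0)$. Approximate the second part by an element of $Z(V^1)$, split it again by (7), and continue to level $L$.

The parts in the sets $Z(F^l)$ add up to an element of $\mathcal H$. The remaining part lies in $Z(D^L)$, so it is bounded pointwise by $|D^L|_1$. Therefore
$$
\operatorname{gap}(\mathcal C,\mathcal H)\le\operatorname{gap}(\mathcal C,Z(Y))+\sum_{l=1}^L\operatorname{gap}\big(Z(D^{l-1}),Z(V^l)\big)+\big\||D^L|_1\big\|_q .
$$
Steps 1 and 2, Lemma 2 and (4) now prove (5).

**Step 4 - Final bound.** Each $g\in\mathcal H$ is a function of $\theta\mathbf W$, and conditional expectation is a contraction in $L_q$. Hence $\operatorname{err}_q(\mathbf W,\mathcal C)\le2\operatorname{gap}(\mathcal C,\mathcal H)$. By (5), the choice $r=\lceil C_q\varepsilon^{-2}\rceil$ with a large enough constant gives the required error.

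If $r>p$, use instead the uniform column followed by the identity matrix. This has zero error and at most $r$ columns.

If $r\le p$, then $R_0\le C_q\log p$, and $R_l\le C_q\log r$ for $l\ge1$. For $\mathcal L$ we have $\sum_lB_l\le Cr$, so $m\le C_qr\log p$. For $\mathcal G$ we have $B_0=800r$ and $B_l=800rL^2$ for $l\ge1$, with $L\le C\log r$. So $m\le C_qr(\log p+\log^4r)$. ∎

### A.3 Proof of Theorem 2

Condition on the draw of Algorithm 1, and let $\Phi_k$ be the empirical measure. The definition of $\hat f$ gives
$$
\sup_{f\in\mathcal C}\|f-\hat f\|_1\le\operatorname{gap}(\mathcal C,\mathcal H)+2\sup_{f\in\mathcal C,\,g\in\mathcal H}\Big|\int|f-g|\,d(\Phi_k-\Phi)\Big| .
$$
The first term is controlled by (5). By symmetrization and contraction, the conditional mean of the last supremum is at most $4\mathfrak R(\mathcal G)+4\mathfrak R(\mathcal H)$, where
$$
\mathfrak R(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}\Big|\frac1k\sum_i\sigma_if(\Theta_i)\Big| .
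$$
For $\mathcal G$, use (6) and the inequality $\sum_j\Phi(\theta_j>u)\le1/u$:
$$
\mathfrak R(\mathcal G)\le\int_0^1\sum_j\sqrt{\frac{\Phi(\theta_j>u)}k}\,du\le\int_0^1\sqrt{\frac p{ku}}\,du=2\sqrt{\frac pk}.
$$
For $\mathcal H$, the vector $F^l$ vanishes outside $S_l$, so
$$
\mathfrak R(\mathcal H)\le\frac1{\sqrt k}\sum_l\sum_{a\in S_l}\|F_a^l\|_2\le\frac1{\sqrt k}\sum_l\Big(\#S_l\int|F^l|_2^2\,d\Phi\Big)^{1/2}.
$$
We have $\mathbb E\,\#S_l=pr\pi_l$. By (7), Lemma 2 and (4), $\mathbb E\int|F^l|_2^2\,d\Phi\le C_q/r$. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\,\mathfrak R(\mathcal H)\le C_q\sqrt{p/k}\,\sum_l4^{-l}\le C_q\sqrt{p/k}. \qquad∎
$$

### A.4 Proof of Theorem 3(i)

**Step 1 - Choice of the columns.** Split $[p]$ into $m_0=\lceil m/2\rceil$ nonempty blocks of size at most $\lceil p/m_0\rceil\le3p/m$. Start with the uniform vectors on these blocks as columns.

After $i$ further columns have been added, let $P^i\in\Delta_p$ be the conditional mean of $\Theta$ given all current mixtures. Choose the next column $w^{i+1}$ to attain
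$$
\gamma_i=\max_{w\in\Delta_p}\frac{\mathbb E|\langle w,\Theta-P^i\rangle|}{|w|_2}.
$$

**Step 2 - Entropy budget.** Let $\operatorname{Ent}$ denote Shannon entropy, and let $h_i=\mathbb E\operatorname{Ent}(P^i)$. Since $(P^i)$ is a martingale,
$$
h_i-h_{i+1}=\mathbb E\operatorname{KL}(P^{i+1}\,\|\,P^i).
$$
By concavity, $h_i\ge\mathbb E\operatorname{Ent}(\Theta)$ for all $i$.

The vectors $P^0$ and $\Theta$ give the same mass to each block, so $h_0-\mathbb E\operatorname{Ent}(\Theta)\le\log(3p/m)$. Since $\operatorname{Ent}(\Theta)\ge-\log|\Theta|_\infty$, this difference is also at most $\mathbb E\log(p|\Theta|_\infty)\le\log\vartheta$.

Let $\Lambda=\log\min\{\vartheta,3p/m\}$. The set $\{0,\dots,m-m_0\}$ has at least $m/2$ elements. So one of its elements $i$ satisfies $h_i-h_{i+1}\le2\Lambda/m$.

**Step 3 - A small decrease implies a small error.** For probability vectors $P,P'$ we have $\sum_j(\sqrt{P_j}-\sqrt{P'_j})^2\le\operatorname{KL}(P\|P')$. The Cauchy–Schwarz inequality therefore gives
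$$
\langle w,P-P'\rangle^2\le2\operatorname{KL}(P\|P')\sum_jw_j^2(P_j+P'_j).
$$
Take $w=w^{i+1}$, for which $\langle w,\Theta\rangle=\langle w,P^{i+1}\rangle$. All coordinates of $P^i$ and $P^{i+1}$ have mean $1/p$. Applying Cauchy–Schwarz once more,
$$
\gamma_i\le2\sqrt{(h_i-h_{i+1})/p}\le\sqrt{8\Lambda/(pm)} .
$$
Keep the first $m_0+i\le m$ columns, and repeat columns to reach $m$. Then $\rho(w,\mathbf W)\le p\gamma_i|w|_2$ for all $w\in\Delta_p$. ∎

### A.5 Proof of Theorem 3(ii) and Corollary 1

We write $I(\cdot\,;\cdot)$ for mutual information. Besides the chain rule, we use the Gaussian channel bound, Fano's inequality, and the lower semicontinuity of $I$ under weak convergence of joint laws (Polyanskiy and Wu, 2025).

**Step 1 - A self-similar angular measure.** Set
$$
u=\frac p{9m}\ge8,\qquad d=\lfloor\min\{s,u\log u\}\rfloor\ge8,\qquad n=\lfloor p/d\rfloor\ge\frac p{2d}.
$$
The function $x/\log x$ increases for $x\ge e$, so $d/\log d\le u$. Hence
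$$
n\log d\ge\frac p{2u}=4.5\,m\ge3m\log4. \tag{8}
$$
Choose disjoint blocks $K_1,\dots,K_n$ of size $d$. For $b\le n$ and $i\ge1$, let the $J_{b,i}$ be independent, with $J_{b,i}$ uniform on $K_b$. Define
$$
\xi=3\sum_{b=1}^n\sum_{i\ge1}4^{-i}e_{J_{b,i}} .
$$
Let $\Theta_j=(d/p)\xi_j$ on the blocks, and $\Theta_j=1/p$ elsewhere. The law of $\Theta$ belongs to $\mathcal P_p$. Write $J_b=J_{b,1}$ and $J=(J_1,\dots,J_n)$.

**Step 2 - Each column reveals at most $\log4$ about $J$.** Fix a real matrix $\mathbf W$. Observing $\Theta\mathbf W$ is equivalent to observing the bounded vector $Q=\xi\mathbf W\in\mathbb R^m$. By construction,
$$
Q=\tfrac34\sum_be_{J_b}\mathbf W+\tfrac14\tilde Q,
$$
where $\tilde Q$ has the law of $Q$ and is independent of $J$.

Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^m$. For $\tau>0$, the Gaussian channel bound gives
$$
\kappa(\tau):=I(Q;Q+\tau\Gamma)\le\frac m2\log\Big(1+\frac{\mathbb E|Q|_2^2}{\tau^2}\Big).
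$$
Given $Q$, the vector $Q+\tau\Gamma$ is independent of $J$. The chain rule and the decomposition of $Q$ thus give
$$
\kappa(\tau)=I(J;Q+\tau\Gamma)+I(Q;Q+\tau\Gamma\mid J)=I(J;Q+\tau\Gamma)+\kappa(4\tau).
$$
Summing over $\tau=4^{-1},\dots,4^{-N}$,
$$
\sum_{i=1}^NI(J;Q+4^{-i}\Gamma)\le\kappa(4^{-N})\le Nm\log4+\frac m2\log(1+\mathbb E|Q|_2^2).
$$
Divide by $N$ and let $N\to\infty$. This shows that $\liminf_iI(J;Q+4^{-i}\Gamma)\le m\log4$. By lower semicontinuity and the independence of the $J_b$,
$$
\sum_bI(J_b;Q)\le I(J;Q)\le m\log4. \tag{9}
$$

**Step 3 - Many blocks remain uncertain.** Let $(J',\xi',\Theta')$ be a conditionally independent copy of $(J,\xi,\Theta)$ given $Q$. Fano's inequality gives
$$
\mathbb P(J_b=J_b')\le\frac{I(J_b;Q)+\log2}{\log d}.
$$
By (8), (9) and $d\ge8$, the average of these probabilities over $b$ is at most $2/3$.

Keep the $n'=\lfloor s/d\rfloor$ blocks with the smallest probabilities, and note that $s/(2d)\le n'\le n$. Let $A_0$ be their union. Let $N'$ count the kept blocks with $J_b\ne J_b'$, so that $\mathbb EN'\ge n'/3$.

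If $J_b\neq J'_b$, then $\xi_{J_b}\ge3/4$ and $\xi'_{J_b}\le1/4$. Therefore
$$
\mathbb E|\mathbb 1_{A_0}(\xi-\xi')|_2\ge\frac{\mathbb E\sqrt{N'}}2\ge\frac{\mathbb EN'}{2\sqrt{n'}}\ge\frac{\sqrt{n'}}6 .
$$
By Khintchine's inequality, some fixed sign vector $v$ on $A_0$ has $\mathbb E|\langle v,\xi-\xi'\rangle|\ge\sqrt{n'}/(6\sqrt2)$. One of its two sign classes, say $A$, then satisfies
$$
\mathbb E|\xi(A)-\xi'(A)|\ge\frac{\sqrt{n'}}{12\sqrt2}\ge\frac1{24}\sqrt{\frac sd}.
$$

**Step 4 - A portfolio that cannot be tracked.** Since $\#A\le s\le p/2$, the vector
$$
w=\frac{\mathbb 1_A}{2s}+\Big(1-\frac{\#A}{2s}\Big)\frac{\mathbb 1_{[p]}}p
$$
belongs to $\mathcal M_s$. We have $\Theta\mathbf W=\Theta'\mathbf W$ almost surely. So for every measurable $g$, the triangle inequality gives
$$
p\,\mathbb E|\langle w,\Theta\rangle-g(\Theta\mathbf W)|\ge\frac p2\,\mathbb E|\langle w,\Theta-\Theta'\rangle|=\frac d{4s}\,\mathbb E|\xi(A)-\xi'(A)|\ge\frac1{96}\sqrt{\frac ds}.
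$$
Since $p/m\ge72$, we have $d\ge c\min\{s,(p/m)\log(p/m)\}$. This proves Theorem 3(ii).

**Step 5 - Proof of Corollary 1.** Take $s=p/2$. For $w\in\mathcal M_s$, the loss $\langle sw,\cdot\rangle$ belongs to $\mathcal L$. So there is an absolute $c_0>0$ such that the measure of Step 1 satisfies
$$
\operatorname{err}_1(\mathbf W,\mathcal L)\ge\tfrac12\sup_{w\in\mathcal M_s}\rho(w,\mathbf W)\ge c_0\min\Big\{1,\sqrt{\log(p/m)/m}\Big\}.
$$
Let $m=\lfloor c\,\varepsilon^{-2}\log p\rfloor$ with $c<\min\{1,c_0^2\}/4$. Since $\varepsilon\ge p^{-1/4}$ and $\log p\le4p^{1/4}$, we have $m\le p^{3/4}$. Since $p\ge\varepsilon_0^{-4}$, a small enough $\varepsilon_0<c_0$ ensures that $1\le m\le p/72$ and $s\ge8$.

The lower bound is then at least $c_0\min\{1,\varepsilon/(2\sqrt c)\}>\varepsilon$. Matrices with fewer columns can be padded with zeros. ∎

### A.6 Proofs of Propositions 1, 2 and 3

**Proposition 1.** In both cases, the vectors $v=(g(e_j\mathbf W))_{j\le p}$ form a linear space of dimension at most $m+1$. The sets $\{j:v_j>0\}$ thus have VC dimension at most $m+1$. By Sauer's lemma, their number is at most
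$$
\sum_{i\le p/40}\binom pi\le e^{0.12\,p}.
$$
Draw $w$ uniformly from $\{-1,1\}^p$. By Hoeffding's inequality, the set $\{j:w_j=1\}$ differs from a given set in at most $p/4$ places with probability at most $e^{-p/8}$. So some $w$ differs from every one of these sets in more than $p/4$ places. At each such place, $|w_j-v_j|\ge1$. ∎

**Proposition 2.** Let $w_\sigma=\sum_b\sigma_b\mathbb 1_{K_b}$, which satisfies $|w_\sigma|_\infty=1$. Then
$$
\mathbb E\max_b|\Theta(K_b)-\hat\Theta(K_b)|^2\le\mathbb E\sum_b|\Theta(K_b)-\hat\Theta(K_b)|^2=\mathbb E_\sigma\mathbb E\langle w_\sigma,\Theta-\hat\Theta\rangle^2\le\varepsilon^2 .
$$
Jensen's inequality gives the claim. ∎

**Proposition 3.** Bounded continuous functions are dense in $L_q$ of the law of $\Theta\mathbf W$. Approximate $\hat\Theta$ by such a function, and compose it with the Euclidean projection onto $\Delta_p$, which does not increase the Euclidean error. This gives a continuous $g:\mathbb R^m\to\Delta_p$ with
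$$
\big\|\,|\hat\Theta-g(\Theta\mathbf W)|_1\big\|_q\le\varepsilon-\operatorname{err}_q(\mathbf W,\mathcal L).
$$
Hence $\|\langle w,\Theta-g(\Theta\mathbf W)\rangle\|_q\le\varepsilon$ for all $w\in[-1,1]^p$.

Define $\Psi(y)=py_1\,g(y/(py_1))$ if $y_1>0$, and $\Psi(y)=0$ otherwise. This map is positively homogeneous, and it is continuous because $g$ is bounded and continuous. The first column of $\mathbf W$ is uniform, so $\Psi(\Theta\mathbf W)=g(\Theta\mathbf W)$.

Apply (1) to $H(x)=|\langle w,x-\Psi(x\mathbf W)\rangle|$. Since $\alpha\le q$, the limit is $\mathbb EH(\Theta)^\alpha\le\varepsilon^\alpha$. ∎
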